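# The max-flow problem with parametric capacities: an output-sensitive method with optimal exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the max-flow problem in which the upper capacities of $n$ arcs are independent parameters. Somers and Adler obtained the max-flow value function by solving $2^n$ max-flow problems. We show that if the lower capacities are zero and the function is bounded and has $R$ affine pieces, then $O(n^{\rho(R)})$ of these problems, chosen adaptively, are enough. Here
$$\rho(R)=\max\{a+b \mid a,b\in\mathbb Z_{\ge0},\ 2^a+2^b\le R+1\}\le 2\log_2R,$$
and $R$ need not be known in advance. For every fixed $R\ge3$ this exponent is optimal among deterministic methods that learn about the network only by max-flow evaluations. Under the Strong Exponential Time Hypothesis, no algorithm has a running time with a smaller exponent in the number of arcs.

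With finite nonzero lower capacities, two applications of the method give possibly redundant descriptions of the feasible parameter set and the value function, without any auxiliary linear programs. Irredundant descriptions cannot be found in output-polynomial time unless P = NP.

## 1. Introduction

Our subject is the number of max-flow computations needed to describe the max-flow value as a function of several capacities. Let $G=\{N,\mathcal A\}$ be a directed graph with $m$ arcs, a source $s$ and a sink $t$. Every arc $e$ has a finite lower capacity $l(e)$. The $n$ arcs of a set $\mathcal A_1\subseteq\mathcal A$ are *parametric*: their upper capacities $\lambda_e$ vary independently. Every other arc is *fixed*, with a given upper capacity $c(e)\ge l(e)$, possibly infinite. We write $P(\lambda)$ for the resulting max-flow problem and $V(\lambda)$ for its optimal value.

A *cut* is a set $X\subseteq N$ containing $s$ but not $t$. Its *value* is the total upper capacity of the arcs leaving it minus the total lower capacity of the arcs entering it. If $P(\lambda)$ is feasible, then $V(\lambda)$ is the least value of a cut [5]. As in [16], we assume that the problem is bounded: some cut has finite value when all the parameters are infinite.

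Suppose that $l=0$. Then $V$ is concave and piecewise linear on the nonnegative orthant. A *piece* of $V$ is an affine function that agrees with $V$ on a nonempty open set, and $R$ denotes the number of pieces. For $S\subseteq\mathcal A_1$ put $\lambda(S)=\sum_{e\in S}\lambda_e$, and let $\eta(S)$ be the point with coordinates $0$ on $S$ and $\infty$ elsewhere. Extending a result of Shapley [15] for $n=2$, Somers and Adler [16, Corollary to Theorem 2] proved that
$$V(\lambda)=\min\{V(\eta(S))+\lambda(S)\mid S\subseteq\mathcal A_1\}.\tag{1}$$
This gives $V$ from $2^n$ max-flow problems. All the terms of (1) may be needed, but the cost is the same when only a few are. Our objective is to find the $R$ relevant terms while looking at as few others as possible.

The answer is governed by
$$\rho(R)=\max\{a+b\mid a,b\in\mathbb Z_{\ge0},\ 2^a+2^b\le R+1\}.$$
For $R=1,\dots,7$ its values are $0,1,2,2,3,3,4$. In general
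$$2\log_2(R+1)-4<\rho(R)\le2\log_2(R+1)-2.\tag{2}$$
The left inequality follows by taking $a=b=\lfloor\log_2(R+1)\rfloor-1$, and the right one from $2^a+2^b\ge2\cdot2^{(a+b)/2}$.

In Section 2 we show, for zero lower capacities, that $O(n^{\rho(R)})$ of the problems in (1) determine $V$ (Theorem 3). In Section 3 we prove a matching lower bound on the number of max-flow evaluations, and a conditional lower bound on running time. Section 4 deals with nonzero lower capacities. Section 5 compares the results with earlier work.

For $Z\subseteq N$ we write $\bar Z=N\setminus Z$, and $\mathcal A_1[Z]$ for the set of parametric arcs with both ends in $Z$. For a cut $X$, we denote by $D(X)$ the set of parametric arcs leaving $X$, and by $c(X)$ the total upper capacity of the fixed arcs leaving $X$.

## 2. The case of zero lower capacities

Throughout this section $l=0$ and $\lambda\ge0$, so that
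$$V(\lambda)=\min_X\{c(X)+\lambda(D(X))\}.$$
We may take the fixed capacities to be finite. Indeed, replacing an infinite one by a number greater than $\sup V$ changes neither $V$ nor the minimum cuts.

We first break ties. Let
$$\phi(X)=c(X)+\varepsilon|D(X)|+\varepsilon^2|X|,$$
where $\varepsilon>0$ is so small that $\phi$ orders the cuts lexicographically by $(c(X),|D(X)|,|X|)$. For integer data $\varepsilon=1/(n+|N|+1)$ will do; otherwise $\varepsilon$ can be handled symbolically. Each of the three terms is submodular, so
$$\phi(X\cap Y)+\phi(X\cup Y)\le\phi(X)+\phi(Y),\qquad \phi(X)\ne\phi(Y)\ \text{ if }X\subsetneq Y.\tag{3}$$

A cut $X$ *respects* a set $F\subseteq\mathcal A_1$ if $D(X)\cap F=\emptyset$. The cuts that respect $F$ form a nonempty family closed under union and intersection. If two of them minimize $\phi$ in this family, then by (3) so do their union and intersection, which must therefore coincide. Hence there is a unique minimizer, which we denote by $X(F)$.

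The cut $X(F)$ is a particular minimum cut for the problem $P(\eta(\mathcal A_1\setminus F))$. It is found by one max-flow computation, in which the zero parameters are raised to $\varepsilon$ and an arc $(i,t)$ of capacity $\varepsilon^2$ is added for each $i\ne t$. We call the cuts $X(F)$ *key cuts*.

If $X$ is a key cut, then
$$\phi(Y)>\phi(X)\quad\text{for every cut }Y\ne X\text{ with }D(Y)\subseteq D(X),\tag{4}$$
because $Y$ respects every set that $X$ respects. Our first result is an irredundant form of (1).

**Theorem 1.** *The functions $c(X)+\lambda(D(X))$, for $X$ a key cut, are distinct and are exactly the pieces of $V$. Their minimum is $V$.*

**Proof.** By (4), distinct key cuts have distinct sets $D(X)$. For any cut $Y$, the key cut $X=X(\mathcal A_1\setminus D(Y))$ satisfies $D(X)\subseteq D(Y)$ and $c(X)\le c(Y)$. Thus $V$ is the minimum of the stated functions, and every piece is one of them.

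Conversely, let $X$ be a key cut. By (4) and the choice of $\varepsilon$, a cut $Y$ with $D(Y)\subseteq D(X)$ has $c(Y)\ge c(X)$, with strict inequality if $D(Y)\ne D(X)$. So $X$ is a minimum cut whenever the parameters are small enough on $D(X)$ and large enough elsewhere. These points include a nonempty open set. □

It remains to list the key cuts. For $A,B\subseteq N$ and $T\subseteq\mathcal A_1$ define
$$F(A,B,T)=\mathcal A_1[A]\cup\mathcal A_1[\bar B]\cup T.$$
The next theorem says that an incomplete list is always exposed by a set of this form with $T$ small.

**Theorem 2.** *Let $\mathcal K$ be a set of $K\ge1$ key cuts. Suppose that $X(F(A,B,T))\in\mathcal K$ for all $A,B\in\mathcal K\cup\{\emptyset,N\}$ and all $T\subseteq\mathcal A_1$ with $|T|\le\rho(K)$. Then $\mathcal K$ contains every key cut.*

The proof rests on two lemmas. Let $Y$ be a cut.

- A set $F\subseteq\mathcal A_1[Y]$ is an *inner support* of $Y$ if $\phi(Z)\ge\phi(Y)$ for every cut $Z\subseteq Y$ that respects $F$.
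- A set $F\subseteq\mathcal A_1[\bar Y]$ is an *outer support* of $Y$ if $\phi(Z)\ge\phi(Y)$ for every cut $Z\supseteq Y$ that respects $F$.

If $Z\subseteq Y$ respects $\mathcal A_1[Y]$, or if $Z\supseteq Y$ respects $\mathcal A_1[\bar Y]$, then $D(Z)\subseteq D(Y)$. So by (4), a key cut $Y$ has the inner support $\mathcal A_1[Y]$ and the outer support $\mathcal A_1[\bar Y]$.

**Lemma 1.** *Let the cut $Y$ respect $F$. If $F$ contains an inner support of $Y$, then $Y\subseteq X(F)$. If $F$ contains an outer support of $Y$, then $X(F)\subseteq Y$.*

**Proof.** Put $X=X(F)$. Both $X\cap Y$ and $X\cup Y$ respect $F$. In the first case $\phi(X\cap Y)\ge\phi(Y)$, so (3) gives $\phi(X\cup Y)\le\phi(X)$. By uniqueness, $X\cup Y=X$. For the second case, exchange union and intersection. □

The second lemma shows that a support can be passed from one key cut to the next by adding a set $T$ of arcs, and that every proper subset of $T$ produces its own key cut.

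**Lemma 2.** *Let $Y$ be a key cut.*

(i) *Let $A\subsetneq Y$ be a key cut or $\emptyset$, with no key cut strictly between $A$ and $Y$. Then there is a set $T$ of parametric arcs from $A$ to $Y\setminus A$ such that $\mathcal A_1[A]\cup T$ is an inner support of $Y$. Moreover, $T$ can be chosen so that for every $T'\subsetneq T$ the cut $Z=X(F(A,A,T'))$ satisfies*
$$Z\subseteq A,\qquad D(Z)\cap T=T\setminus T'.$$

(ii) *Let $B\supsetneq Y$ be a key cut or $N$, with no key cut strictly between $Y$ and $B$. Then there is a set $T$ of parametric arcs from $B\setminus Y$ to $\bar B$ such that $\mathcal A_1[\bar B]\cup T$ is an outer support of $Y$. Moreover, $T$ can be chosen so that for every $T'\subsetneq T$ the cut $Z=X(F(B,B,T'))$ satisfies*
$$Z\supseteq B,\qquad D(Z)\cap T=T\setminus T'.$$

**Proof.** We use no property of $\phi$ other than (3) and its consequences. Part (ii) therefore follows from (i) by reversing all arcs, exchanging $s$ and $t$, and replacing each cut by its complement.

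If $A=\emptyset$, take $T=\emptyset$. By Lemma 1 the key cut $X(\mathcal A_1[\bar Y])$ is contained in $Y$, so it equals $Y$. Every cut contained in $Y$ respects $\mathcal A_1[\bar Y]$. Hence $\emptyset$ is an inner support of $Y$.

Now let $A$ be a key cut, and let $E$ be the set of all parametric arcs from $A$ to $Y\setminus A$. For $S\subseteq E$ define the following minima over cuts $Z$:
$$\alpha(S)=\min\{\phi(Z)\mid Z\subseteq A,\ Z\text{ respects }\mathcal A_1[A]\cup S\},$$
$$\beta(S)=\min\{\phi(Z)\mid A\subseteq Z\subseteq Y,\ Z\text{ respects }S\}.$$
An empty minimum is $\infty$. We have $\alpha(\emptyset)=\phi(A)$, while $\beta$ is nondecreasing and at most $\phi(Y)$.

A cut contained in $A$ respects $S$ exactly when it contains no tail of an arc of $S$. Taking the intersection and union of two minimizers, we obtain from (3)
$$\alpha(S\cup S')+\alpha(S\cap S')\le\alpha(S)+\alpha(S').\tag{5}$$

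A cut $Z\subseteq A$ that respects $\mathcal A_1[A]\cup E$ has $D(Z)\subseteq D(Y)$, and so $\phi(Z)>\phi(Y)$ by (4). Thus $\beta(E)<\alpha(E)$. Choose an inclusion-minimal $T\subseteq E$ with $\beta(T)<\alpha(T)$. Then
$$\alpha(T')\le\beta(T')<\infty\qquad\text{for all }T'\subsetneq T.\tag{6}$$

Let $T'\subseteq T$, and let $X$ be any cut that respects $F(A,Y,T')$. We claim that
$$\phi(X)\ge\alpha(T')\ \text{ if }T'\ne T,\qquad \phi(X)\ge\beta(T)\ \text{ if }T'=T.\tag{7}$$
The cut $X\cup Y$ respects the outer support $\mathcal A_1[\bar Y]$ of $Y$. So $\phi(X\cup Y)\ge\phi(Y)$, and (3) gives $\phi(X)\ge\phi(X\cap Y)$.

Let $S$ be the set of arcs of $T'$ whose tails lie in $X$. Their heads lie in $X\cap Y$. Hence $(X\cap Y)\cup A$ is admissible in the definition of $\beta(S)$, and $X\cap A$ is admissible in the definition of $\alpha(T'\setminus S)$. Applying (3) to $X\cap Y$ and $A$ gives
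$$\phi(X)\ge\beta(S)+\alpha(T'\setminus S)-\alpha(\emptyset).$$
If $S=T$, the right-hand side is $\beta(T)$. If $S\ne T$, it is at least $\alpha(T')$ by (6) and (5). Since $\alpha(T)>\beta(T)$, this proves (7).

Let $Z$ attain $\beta(T)$. It respects $F(A,Y,T)$, so by (7) it is the key cut $X(F(A,Y,T))$. Furthermore $Z\ne A$: if $T\ne\emptyset$, then $A$ does not respect $T$, and if $T=\emptyset$, then $\phi(Z)<\alpha(\emptyset)=\phi(A)$. As no key cut lies strictly between $A$ and $Y$, we conclude that $Z=Y$. Every cut contained in $Y$ respects $\mathcal A_1[\bar Y]$, so $\mathcal A_1[A]\cup T$ is an inner support of $Y$.

Finally, let $T'\subsetneq T$, and now let $Z\subseteq A$ attain $\alpha(T')$. This cut respects $F(A,A,T')$, a set that contains $F(A,Y,T')$. By (7), $Z=X(F(A,A,T'))$. For $e\in T\setminus T'$ we have
$$\alpha(T)>\beta(T)\ge\beta(T\setminus\{e\})\ge\alpha(T\setminus\{e\}).$$
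Applying (5) to $T'\cup\{e\}$ and $T\setminus\{e\}$, we get $\alpha(T'\cup\{e\})>\alpha(T')$. So $Z$ does not respect $\{e\}$, and $D(Z)\cap T=T\setminus T'$. □

**Proof of Theorem 2.** We prove the following by induction on $|B\setminus A|$: if $A\subsetneq B$ belong to $\mathcal K\cup\{\emptyset,N\}$, then every key cut $Z$ with $A\subsetneq Z\subsetneq B$ belongs to $\mathcal K$. The theorem is the case $A=\emptyset$, $B=N$.

Given $Z$, choose a minimal key cut $Y_1$ with $A\subsetneq Y_1\subseteq Z$ and a maximal key cut $Y_2$ with $Z\subseteq Y_2\subsetneq B$. Let $T_1$ be given by Lemma 2(i) for $A,Y_1$, and $T_2$ by Lemma 2(ii) for $Y_2,B$.

We first show that $|T_1|+|T_2|\le\rho(K)$. If not, choose $S_1\subseteq T_1$ and $S_2\subseteq T_2$ of sizes $a$ and $b$, with $a+b=\rho(K)+1$. Their proper subsets have at most $\rho(K)$ elements. By Lemma 2 and the hypothesis, $\mathcal K$ then contains

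- $2^a-1$ distinct cuts contained in $A$, each with $D\ne\emptyset$;
- $2^b-1$ distinct cuts containing $B$, each with $D\ne\emptyset$;
- the cut $X(F(N,N,\emptyset))=X(\mathcal A_1)$, for which $D=\emptyset$.

The first two groups are disjoint because $A\subsetneq B$. Thus $2^a+2^b\le K+1$, contrary to the definition of $\rho(K)$.

It follows that $X=X(F)$ belongs to $\mathcal K$, where $F=F(A,B,T_1\cup T_2)$. Every arc of $F$ has both ends in $Y_1$ or both ends in $\bar Y_2$, so $Y_1$ and $Y_2$ respect $F$. Also $F$ contains an inner support of $Y_1$ and an outer support of $Y_2$. Lemma 1 gives
$$A\subsetneq Y_1\subseteq X\subseteq Y_2\subsetneq B.$$
Either $Y_1=X$, or the induction hypothesis applies to the pair $A,X$. In both cases $Y_1\in\mathcal K$. Either $Z=Y_1$, or the induction hypothesis applies to the pair $Y_1,B$. In both cases $Z\in\mathcal K$. □

Theorem 2 leads to the following method.

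(i) Start with $\mathcal K=\{X(\mathcal A_1)\}$.

(ii) While there is an unexamined triple $(A,B,T)$ with $A,B\in\mathcal K\cup\{\emptyset,N\}$ and $|T|\le\rho(|\mathcal K|)$, examine it by adding $X(F(A,B,T))$ to $\mathcal K$. Solve no problem twice.

(iii) Output $c(X)+\lambda(D(X))$ for each $X\in\mathcal K$.

**Theorem 3.** *If $l=0$ and $V$ is bounded and has $R$ pieces, the method outputs exactly these pieces. The number of max-flow problems solved is at most*
$$\min\Big\{2^n,\ (R+2)^2\sum_{i=0}^{\rho(R)}\binom ni\Big\}.\tag{8}$$
*In particular it is at most $Cn^{\rho(R)}\le Cn^{2\log_2R}$ for an absolute constant $C$.*

**Proof.** Correctness follows from Theorems 1 and 2. There are $2^n$ sets $F$. The second term of (8) bounds the number of triples, since $|\mathcal K|\le R$ and $\rho$ is nondecreasing. The problem in step (i) is that of the triple $(N,N,\emptyset)$.

Write $\rho=\rho(R)$. By (2), $(R+2)^2<36\cdot2^\rho$. For $1\le\rho\le n$ the sum in (8) is at most $(3n/\rho)^\rho$, so (8) is at most
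$$36\,(6n/\rho)^\rho.\tag{9}$$
The factor $(6/\rho)^\rho$ is bounded. If $\rho=0$, then (8) is at most $9$. If $\rho>n$, then $2^n\le2n^\rho$. □

Once the list is known, $V(\lambda)$ and a minimum cut are obtained for any $\lambda\ge0$ by comparing $R$ affine functions.

**Example.** Let $n$ be even. Join in series one fixed arc of capacity $1$ and $n/2$ pairs of parallel parametric arcs. Then
$$V(\lambda)=\min\{1,\ \lambda_1+\lambda_2,\ \dots,\ \lambda_{n-1}+\lambda_n\}.$$
Formula (1) calls for $2^n$ problems. The region where $V=1$ has $2^{n/2}$ extreme points, so visiting the extreme points of the regions also takes exponential time. Since $R=n/2+1$, Theorem 3 guarantees $n^{O(\log n)}$ problems.

**Remarks.** (1) The method is incremental. Once $K$ pieces are known, it finds another or stops within the bound (8) with $K$ in place of $R$. The work for each triple, apart from the max-flow computation, is polynomial in the size of the network.

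(2) Suppose that every parametric arc leaves $s$ or enters $t$. In Lemma 2(i) the arcs of $T$ must then leave $s$, so no cut contained in $A$ respects any of them. Hence $|T|\le1$, and similarly in (ii). We may therefore replace $\rho(K)$ by $2$ in Theorem 2, and $O(R^2n^2)$ problems suffice.

(3) If $V$ is finite for finite $\lambda$ but unbounded, attach a new source to $s$ by an arc whose capacity exceeds the sum of the finite fixed capacities. This keeps every piece and adds one constant piece. Theorem 3 then applies with $R+1$ in place of $R$.

## 3. The intrinsic difficulty of the problem

We now show that the exponent in Theorem 3 cannot be lowered. The lower capacities are still zero.

Call the intersection of a cut with the set of end nodes of parametric arcs its *trace*. An *evaluation* at a point $\lambda\in[0,\infty]^n$ returns $V(\lambda)$ and the traces of all the minimum cuts of $P(\lambda)$.

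One evaluation determines $c(X(F))$ and the trace of $X(F)$. The latter is the smallest of the returned traces that minimize $|D|$. The method of Section 2 uses nothing else about $X(F)$, so it can be carried out with one evaluation for each problem.

**Theorem 4.** *Let $R\ge3$ and $\rho=\rho(R)\le n$. Consider a deterministic method that is given the parametric arcs, learns about the rest of the network only by evaluations, and determines $V$ for every bounded network. It makes at least $\lfloor n/\rho\rfloor^{\rho}$ evaluations on some network with $n$ parameters and at most $R$ pieces.*

Thus for every fixed $R\ge3$ the optimal number of evaluations is $\Theta(n^{\rho(R)})$. When $R$ varies, Theorem 4 and (9) differ by a factor of at most $36\cdot12^\rho$, which is polynomial in $R$.

To prove the theorem we use the following family of networks. Fix positive integers $a,b,q$ and a number $\kappa>0$. Take disjoint *classes* $U_1,\dots,U_a,W_1,\dots,W_b$ of $q$ nodes each, and put $U=\bigcup U_i$ and $W=\bigcup W_j$.

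- For each $i$ there is a node $x_i$, a fixed arc $(s,x_i)$ of capacity $\kappa/a$, and a parametric arc $(x_i,u)$ for every $u\in U_i$.
- For each $j$ there is a node $y_j$, a fixed arc $(y_j,t)$ of capacity $\kappa/b$, and a parametric arc $(w,y_j)$ for every $w\in W_j$.
- The sets $U$ and $W$ are joined by *links*. A link $(H,H',\gamma)$, with $H\subseteq U$ and $H'\subseteq W$, consists of two new nodes $z,z'$, an arc $(z,z')$ of capacity $\gamma$, and arcs of infinite capacity from each node of $H$ to $z$ and from $z'$ to each node of $H'$.

We index the parameters by the nodes of $U\cup W$. For $I\subseteq U$ and $J\subseteq W$, let $h(I,J)$ be the sum of $\gamma$ over the links for which $I$ meets $H$ and $J$ meets $H'$. Put
$$L(I)=\sum_i\min\{\kappa/a,\lambda(U_i\setminus I)\},\qquad L'(J)=\sum_j\min\{\kappa/b,\lambda(W_j\setminus J)\}.$$
The nodes $x_i$, $y_j$ and the links can be placed independently once $X\cap(U\cup W)$ is fixed. So the least value of a cut $X$ with $X\cap U=I$ and $W\setminus X=J$ is
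$$L(I)+h(I,J)+L'(J).\tag{10}$$
The choices $(I,J)=(\emptyset,W)$ and $(U,\emptyset)$ show that
$$V(\lambda)\le V_0(\lambda):=\min\{L(\emptyset),L'(\emptyset)\}\le\kappa.$$
The function $V_0$ has $2^a+2^b-1$ pieces, since the two sums have only the constant piece $\kappa$ in common. We call $(I,J)$ a *selection* if $I\cup J$ contains exactly one node of each class.

**Lemma 3.** *Suppose that $h(I,J)\ge\kappa-\min\{\kappa/a,\kappa/b\}$ for all nonempty $I,J$. If $h(I,J)\ge\kappa$ for every selection, then $V=V_0$. Otherwise there is a point $\lambda$ with $V(\lambda)<V_0(\lambda)=\kappa$.*

**Proof.** Assume that $h\ge\kappa$ on selections. We show that (10) is always at least $V_0$. This is clear if $I$ or $J$ is empty, so let both be nonempty. If $I$ misses a class $U_i$, then
$$L(\emptyset)\le L(I)+(a-1)\kappa/a\le L(I)+h(I,J).$$
The case in which $J$ misses a class $W_j$ is symmetric. In the remaining case $(I,J)$ contains a selection, and $h(I,J)\ge\kappa$ by monotonicity.

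If some selection has $h(I,J)<\kappa$, set the parameters to $\kappa$ on $I\cup J$ and to $0$ elsewhere. Then $V_0=\kappa$, while (10) equals $h(I,J)$. □

**Proof of Theorem 4.** Choose $a,b$ with $a+b=\rho$ and $2^a+2^b\le R+1$. Since $\rho\ge2$, and moving $a$ and $b$ closer together does not increase $2^a+2^b$, we may assume $a,b\ge1$. Put $q=\lfloor n/\rho\rfloor$ and $\kappa=4ab$. Let any surplus parametric arcs run from $t$ to $s$, where they have no effect.

Let $G_0$ have the single link $(U,W,\kappa+1)$. For each selection $(I^*,J^*)$, let $G(I^*,J^*)$ have the three links
$$(U,W,\kappa-1),\qquad(U\setminus I^*,W,2),\qquad(U,W\setminus J^*,2).$$
By Lemma 3, the value function of $G_0$ is $V_0$, which has at most $R$ pieces, and that of $G(I^*,J^*)$ is not $V_0$.

Suppose that an evaluation at $\lambda$ distinguishes these two networks. Traces with $I$ or $J$ empty have the same least cut value in both. All other traces have cut values above $\kappa$, except those with $I\subseteq I^*$ and $J\subseteq J^*$ in $G(I^*,J^*)$. One of these exceptional traces must therefore belong to a minimum cut, and so
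$$L(I)+L'(J)+\kappa-1\le V_0(\lambda)\le\kappa.$$
It follows that $L(I)\le1$ and $L(\emptyset)\ge\kappa-1$. Since $\kappa/a\ge4$, for every $i$ we get
$$\lambda(U_i\setminus I^*)\le1,\qquad\lambda(U_i)\ge3.$$
Hence the node of $I^*$ in $U_i$ is the only node of that class whose parameter exceeds $1$. The same argument applies to $J^*$, so $\lambda$ determines the selection.

Each evaluation thus distinguishes $G_0$ from at most one of the $q^\rho$ other networks. A method that stops on $G_0$ after fewer than $q^\rho$ evaluations gives the same output on one of them, and is wrong there. □

We turn to algorithms that may read the whole network. The Strong Exponential Time Hypothesis (SETH) asserts that for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. The Exponential Time Hypothesis (ETH) asserts that for some $\delta>0$, satisfiability of 3-CNF formulas cannot be decided in time $O(2^{\delta\nu})$. See [7].

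**Theorem 5.** *Consider algorithms that list the pieces of $V$ for every bounded network with zero lower capacities and integer fixed capacities.*

(i) *Assume SETH, and fix $R\ge3$ and $\delta>0$. No such algorithm runs in time $O(m^{\rho(R)-\delta})$ on all networks with at most $R$ pieces, even if the fixed capacities are $O(m)$.*

(ii) *Assume ETH. No such algorithm runs in time polynomial in the input size and the number of pieces.*

For the proof we encode a formula in the links. Splitting the variables into blocks is a standard device; see [12].

**Lemma 4.** *Fix $k$. Let $a,b\ge1$, and let $\Phi$ be a $k$-CNF formula with $\mu$ clauses and $\nu$ variables, where $a+b$ divides $\nu$. Put $q=2^{\nu/(a+b)}$. In time $q\cdot\mathrm{poly}(\nu,\mu)$ one can construct a network of the above family that satisfies the hypothesis of Lemma 3 and has a selection with $h<\kappa$ if and only if $\Phi$ is satisfiable. It has $O(\mu(a+b)q)$ arcs, and its finite capacities are integers at most $\kappa=O(ab\mu)$.*

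**Proof.** Split the variables into $a+b$ equal blocks, one for each class. Let the nodes of a class stand for the assignments to its block. Selections then correspond to assignments to all the variables.

Consider a clause, which we may assume to be nonempty and to involve no variable twice. Let $\Sigma$ be the set of assignments to those of its variables that belong to the classes $U_i$. Let $\Theta$ be the corresponding set for the classes $W_j$. Let $(\sigma_0,\tau_0)$ be the pair that falsifies the clause.

For $\sigma\in\Sigma$ let $H_\sigma\subseteq U$ consist of the nodes that contradict $\sigma$. Define $H'_\tau\subseteq W$ likewise for $\tau\in\Theta$. Introduce the links
$$(H_{\sigma_0},H'_{\tau_0},1),\qquad(H_\sigma,W,1)\ \ (\sigma\ne\sigma_0),\qquad(U,H'_\tau,1)\ \ (\tau\ne\tau_0).$$

For a selection, let $\xi=1$ if its assignment extends $\sigma_0$, and $\xi=0$ otherwise. Define $\zeta$ in the same way from $\tau_0$. These links contribute to $h$ the amount
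$$(1-\xi)(1-\zeta)+(|\Sigma|-2+\xi)+(|\Theta|-2+\zeta)=|\Sigma|+|\Theta|-3+\xi\zeta.$$

Let $\Lambda\ge0$ be the sum of $|\Sigma|+|\Theta|-3$ over all clauses. Put $\kappa=ab(\Lambda+1)$ and add the link $(U,W,\kappa-\Lambda-1)$. This last link ensures the hypothesis of Lemma 3. On a selection, $h$ now equals $\kappa-1$ plus the number of falsified clauses. Each clause uses at most $2^k$ links, which gives the size bounds. □

**Proof of Theorem 5.** (i) Choose $a,b\ge1$ as in the proof of Theorem 4, with $a+b=\rho=\rho(R)$. We may assume $\delta<1$. Given a $k$-CNF formula without repeated clauses, add dummy variables so that $\rho$ divides $\nu$, and apply Lemma 4. Replace the infinite capacities by $\kappa+1$. Then $m\le2^{\nu/\rho}\mathrm{poly}(\nu)$.

Run the supposed algorithm for the time it is allowed on networks with at most $R$ pieces. By Lemma 3, it stops and outputs the pieces of $V_0$ if and only if the formula is unsatisfiable. This decides satisfiability in time $2^{(1-\delta/\rho)\nu}\mathrm{poly}(\nu)$ for every fixed $k$, contrary to SETH.

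(ii) Suppose that the running time is a polynomial of degree $d\ge1$. For every fixed $a=b$, the same procedure decides 3-CNF satisfiability in time $2^{d\nu/(2a)}\mathrm{poly}(\nu)$. Taking $a$ large contradicts ETH. □

For fixed $R$ and polynomially bounded integer capacities, Theorem 3 and the deterministic $m^{1+o(1)}$-time max-flow algorithm of [3] give total time $m^{\rho(R)+1+o(1)}$. Under SETH, the optimal exponent of the running time therefore lies between $\rho(R)$ and $\rho(R)+1$.

## 4. The case of nonzero lower capacities

We now allow arbitrary finite lower capacities. Write $l$ also for the vector of lower capacities of the parametric arcs, and let
$$\mathcal F=\{\lambda\ge l\mid P(\lambda)\text{ is feasible}\}.$$
Somers and Adler describe $\mathcal F$ by $2^n$ max-flow problems. They describe $V$ by up to $2^n$ further max-flow problems together with as many linear programs [16, Theorems 5 and 7]. We use the standard removal of lower bounds [5] to apply Theorem 3 to both tasks.

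Let $d(i)$ be the total lower capacity entering node $i$ minus the total leaving it, and let $d^+=\sum_i\max\{d(i),0\}$. Subtract $l(e)$ from both capacities of every arc $e$. From the reduced network form two networks with zero lower capacities.

- In $\hat G$, add an arc $(s,i)$ of capacity $d(i)$ whenever $d(i)>0$, and an arc $(i,t)$ of capacity $-d(i)$ whenever $d(i)<0$.
- In $\tilde G$, attach these arcs to a new source and a new sink instead, and add arcs $(s,t)$ and $(t,s)$ of infinite capacity.

Their value functions $\hat V$ and $\tilde V$ are bounded. Let $\hat R$ and $\tilde R$ be their numbers of pieces.

**Theorem 6.** *We have*
$$\mathcal F=\{\lambda\ge l\mid g(\lambda-l)\ge d^+\text{ for every piece }g\text{ of }\tilde V\},$$
$$V(\lambda)=\hat V(\lambda-l)-d^+\qquad(\lambda\in\mathcal F).$$
*Both descriptions are obtained from $O(n^{\rho(\tilde R)}+n^{\rho(\hat R)})$ max-flow problems, and never more than $2^{n+1}$, without any other linear programs.*

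**Proof.** Subtracting the lower capacities from a flow shows that $P(\lambda)$ is feasible exactly when some flow in $\tilde G$ saturates all arcs leaving the new source; compare [16, Theorem 4]. This means $\tilde V(\lambda-l)\ge d^+$, which gives the first formula.

Let $X$ be a cut and let $r$ be the reduced capacity of the original arcs leaving it. Its value in $G$ is $r-\sum_{i\in X}d(i)$. Its value in $\hat G$ is
$$r+\sum_{i\notin X}\max\{d(i),0\}+\sum_{i\in X}\max\{-d(i),0\}=r+d^+-\sum_{i\in X}d(i).$$
The second formula follows from the max-flow min-cut theorem. Now apply Theorem 3 to $\tilde G$ and $\hat G$. □

These descriptions may be redundant. An inequality may be implied by the others, and a piece of $\hat V$ may be active only outside $\mathcal F$. The next theorem shows that a bound in terms of the irredundant descriptions is unlikely to exist. It is related to McCormick's theorem that containment between network base polyhedra is hard to decide [9].

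**Theorem 7.** *With nonzero lower capacities, the following problems are coNP-hard.*

(i) *Given a network and a system of $n/2$ linear inequalities, decide whether $\mathcal F$ is the set of its nonnegative solutions.*

(ii) *Given a network whose set $\mathcal F$ is known to be described by such a system, and a number $\kappa$, decide whether $V=\kappa$ throughout $\mathcal F$.*

*Hence, unless P = NP, neither the facets of $\mathcal F$ nor the pieces of $V$ on $\mathcal F$ can be listed in time polynomial in the sizes of the input and of these irredundant descriptions.*

**Proof.** Let $\Phi$ be a 3-CNF formula in $\nu\ge2$ variables. Apply Lemma 4 with $a=\nu-1$ and $b=1$, so that $q=2$ and $n=2\nu$. Let $V^*$ be the value function of the resulting network, and put
$$\mathcal F_0=\{\lambda\ge0\mid\lambda(U_i)\ge\kappa/a\ \ (i=1,\dots,a),\ \ \lambda(W_1)\ge\kappa\}.$$
This is the set where $V_0=\kappa$. By Lemma 3, $V^*=\kappa$ throughout $\mathcal F_0$ if and only if $\Phi$ is unsatisfiable.

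(i) On the arcs $(s,x_i)$ and $(y_1,t)$, raise the lower capacity to equal the upper capacity. Then $\mathcal F$ is the set where $V^*=\kappa$. It equals $\mathcal F_0$ exactly when $\Phi$ is unsatisfiable.

(ii) Add further arcs $(u,s)$ for $u\in U$ and $(t,w)$ for $w\in W$, with lower capacity $0$ and upper capacity $\infty$. The inequalities of $\mathcal F_0$ are still necessary for feasibility. They are now also sufficient, since the prescribed flows can circulate through $s$ and through $t$. Thus $\mathcal F=\mathcal F_0$.

The new arcs leave no cut, and the arcs with positive lower capacity enter no cut. So all cut values are unchanged, and $V=V^*$ on $\mathcal F_0$. This proves (ii).

When $\Phi$ is unsatisfiable, the irredundant descriptions in (i) and (ii) are known and have polynomial size. An output-polynomial algorithm, stopped after the corresponding time, would therefore decide satisfiability. □

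## 5. Comparisons with other parametric methods

The closest earlier result is formula (1), from [16]. Theorem 3 solves only problems that occur in (1), up to the breaking of ties, and it recognizes when the remaining ones can be omitted. The bound $2^n$ also appears in the all-pairs version for undirected networks, where Berthomé, Diallo and Ferreira [1] use $2^n$ cut trees. We know of no earlier bound for arbitrary networks and arbitrary parametric arcs that is quasi-polynomial in $n$ and $R$.

General parametric methods are surveyed in [11]. With one parameter, the method of Eisner and Severance [4] uses $O(R)$ evaluations. With a fixed number of parameters, Bökler and Mutzel [2] obtain output-polynomial time. Their method evaluates the function at the extreme points of its regions, and the Example in Section 2 shows that these can be exponentially more numerous than the pieces when $n$ grows. Methods that pass from basis to basis, such as the one discussed in [16, Section 4], subdivide the regions further. Recent work of Michini and Wang [10] bounds the number of regions for structured polytopes, with exponents that grow with the number of parameters. In Theorem 3 the exponent depends only on $R$.

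Polynomial methods are known in special cases. Gallo, Grigoriadis and Tarjan [6] treat one parameter acting monotonically on source and sink arcs, where the minimum cuts are nested. If every arc is parametric, the pieces correspond to the minimal $s$-$t$ arc cutsets, which Provan and Shier [14] list in polynomial time per cutset. Theorems 4 and 5 show that an arbitrary mixture of fixed and parametric arcs is harder.

For a general multiparametric linear program, listing the pieces includes listing the vertices of a polyhedron. Khachiyan, Boros, Borys, Elbassioni and Gurvich [8] proved that it is NP-hard to decide whether a given list of vertices can be extended. Theorem 7 shows that hardness of this kind already occurs for max-flows with lower capacities. With zero lower capacities it is avoided through submodularity. The lattice structure of minimum cuts and the uncrossing used in Lemma 1 are classical [5, 13]; the new steps are Lemma 2 and its use from both ends of an interval of cuts in Theorem 2.

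Finally, our results concern the value function, the minimum cuts and the feasible set. We do not improve the interpolation of the flows themselves in [16, Theorem 3], which still requires the extreme points of the regions. The method also uses the independence of the parameters. If they are confined to an affine subspace, Theorem 3 remains valid only with $R$ counted over the whole orthant.
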